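# ALIGNING DONORS WITHOUT A PREDICTION HEAD

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning within donors leaves one rotation per donor undetermined. MINUET removes these rotations with a prediction head that ties the representation to a fixed target. It also matches donor means and covariances within covariate groups, and we ask when this matching suffices without the head. For generic data, it suffices exactly when the donors stay connected after any one group is deleted. Our main result makes this quantitative. Let $\lambda$ be the smallest spectral gap of the donor graph after deleting one group. For randomly oriented covariances with spread-out spectra in high dimension, the covariance penalty controls all rotations up to one sign per donor, and the best constant lies between $\lambda^{17}$ and $\lambda$. The bound is global and linear, and its constants depend on neither the dimension nor the number of donors. We also show that the signs cannot be controlled uniformly, that the exponent must be at least $3/2$, and that long cycles of donors are exponentially unstable in low dimension.

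## 1 Introduction

A contrastive loss that compares cells only within a donor is blind to a separate rigid motion of each donor's representation. Anonymous (2027) make this observation for single-cell multiome data and propose MINUET. In their identification theorem, a shared head fixes the rotations, and a penalty on donor means fixes the shifts at a rate given by the spectral gap $\lambda_\pi$ of a donor graph. The head has a price: the identified representation is a linear image of a PCA target chosen before training. MINUET also has a penalty on donor covariances, which its theory does not use. This paper asks for which study designs the two penalties can replace the head.

One group cannot do so. Its covariance is unchanged when any principal axis is reflected, and it barely changes when axes with similar variances are mixed. In dimension $k$, a shared group therefore leaves $2^k$ exact symmetries and order $k^2$ nearly free directions between two donors. If no two donors share more than one group, the only further information is that relative rotations multiply to the identity around each cycle of the design. These constraints are nonlinear, and all cycles may be long.

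We show that they are enough. Exact identification is decided by whether some group is a cut vertex (Theorem 3.1). Stable identification is decided, up to a polynomial, by the leave-one-group-out spectral gap (Theorem 3.2). In particular, a design that remains an expander after deleting any group is uniformly stable, however long its shortest cycle. Propositions 3.1 and 3.2 show which features of the bound cannot be removed.

## 2 Related Work

**Matching conditional distributions.** Covariance matching is a standard tool for domain adaptation (Sun & Saenko, 2016), and Rodrigues et al. (2019) rotate subjects to match class-wise covariances. Identifiability between two domains has been obtained by matching several conditional distributions (Shrestha & Fu, 2024) or by assuming that the data distribution has no symmetry (Syrota et al., 2026). Zhou et al. (2026) stably recover a family of symmetric matrices up to one common change of basis. In our setting there are many bases, and the moments shared by any two donors may have exponentially many symmetries.

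**Registration on graphs.** Registering point sets from shared points is governed by rigidity theory (Chaudhury et al., 2015; Singh & Chaudhury, 2019). This corresponds to the mean penalty alone, which cannot orient a donor that shares fewer than $k+1$ groups. With covariances, two groups per donor can suffice.

**Matrices that almost commute with random matrices.** A matrix that almost commutes with several independent Haar unitaries is close to a scalar, with a dimension-free constant (Hastings, 2007; Pisier, 2014). This is the analogue of two donors sharing several groups. The closest work to ours is Jekel & Kunnawalkam Elayavalli (2024). Following Houdayer & Ioana (2024), they prove that approximate commutants of independent Haar unitaries are asymptotically free. We borrow their idea of comparing the entropy of band matrices with concentration of measure. Their theorem treats a fixed number of matrices as $k\to\infty$ and neglects squared Frobenius errors of size $o(k)$, such as a reflection of a few axes. We prove a linear inequality at every scale and in finite dimension, with a constant that survives as the number of matrices and the lengths of all cycles grow.

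## 3 From Covariance Matching to a Common Orientation

A cell has a latent state $S\in\mathbb R^k$, one of $n\ge2$ donors $D$, and one of $m$ covariate groups $C$. The *design* is $\pi_{dc}=\Pr(D=d,C=c)$. Its marginals $\pi_d,q_c$ are positive, its conditionals are $p_{d|c},p_{c|d}$, and $\pi_*=\min_d\pi_d$. Given $D=d$ and $C=c$, the state has mean $\mu_c$ and covariance $\Sigma_c$, scaled so that $0\preceq\Sigma_c\preceq I$. We assume that contrastive learning has recovered $S$ up to the symmetries of its loss:
$$Z=Q_DS+a_D,\qquad Q_d\in\mathsf O(k).$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For vectors or matrices $x_d$, let
$$\mathcal E_c(x)=\frac{q_c}2\sum_{d,d'}p_{d|c}p_{d'|c}\|x_d-x_{d'}\|^2,\qquad \operatorname{Var}(x)=\frac12\sum_{d,d'}\pi_d\pi_{d'}\|x_d-x_{d'}\|^2 .$$
The mean penalty and the covariance penalty are
$$B=\sum_c\mathcal E_c\big((Q_d\mu_c+a_d)_d\big),\qquad V(Q)=\sum_c\mathcal E_c\big((Q_d\Sigma_cQ_d^\top)_d\big).$$
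The first is $B_Z$ of Anonymous (2027). With equal weights the second is their covariance-alignment penalty, whose trace normalization only rescales each $\Sigma_c$. Section A proves the results below.

**The penalties identify the representation unless one group separates the donors.** The *incidence graph* joins donor $d$ to group $c$ when $\pi_{dc}>0$. Let $\kappa_c$ be its number of components after $c$ is deleted.

**Theorem 3.1 (Exact identification).** *Let the incidence graph be connected, and let each $\Sigma_c$ have distinct eigenvalues. For all $(\mu_c)$ outside a finite union of proper subspaces, $B=V=0$ has exactly $2^{k\sum_c(\kappa_c-1)}$ solutions up to a common rigid motion.*

The covariate must therefore vary within donors, as region or time point can. If all donors form a single group, then $\lambda_\pi=1$, yet there are $2^{k(n-1)}$ solutions.

**Stability is governed by the gap after deleting one group.** Define
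$$\lambda=\min_c\ \min_{x\in\mathbb R^n\text{ nonconstant}}\frac{\sum_{b\ne c}\mathcal E_b(x)}{\operatorname{Var}(x)} .$$
For a connected design, $\lambda_\pi$ is the same minimum with no group deleted. Thus $\lambda\le\lambda_\pi\le1$, and $\lambda>0$ exactly when every $\kappa_c=1$. Since $V$ does not distinguish $Q_d$ from $-Q_d$, we define the orientation error and the stability constant by
$$\Delta(Q)=\min_{R\in\mathsf O(k),\ s_d=\pm1}\ \sum_d\pi_d\|Q_d-s_dR\|^2,\qquad \gamma=\inf_{\Delta(Q)>0}\frac{V(Q)}{\Delta(Q)} .$$

In the *random model*, $\Sigma_c=O_c\Lambda_cO_c^\top$, where the $O_c$ are independent Haar orthogonal matrices. The diagonal matrices $\Lambda_c$ are fixed and *$\beta$-spread*: an interval of length $r\ge1/k$ contains at most $\beta rk$ of their $k$ diagonal entries. The quantiles of any bounded density on $[0,1]$ are an example. The constant $K$ and the constants in $\lesssim$ depend only on $\beta$, and $K$ may change between occurrences.

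**Theorem 3.2 (Stable identification).** *In the random model, let $\lambda>0$ and $k\ge K\lambda^{-9}\log(m/\pi_*)$. With probability at least $1-e^{-k/K}$, every $Q\in\mathsf O(k)^n$ satisfies*
$$V(Q)\ \le\ \Delta(Q)\ \le\ K\lambda^{-17}\,V(Q). \tag{1}$$
*Conversely, $\gamma\le\lambda+(k-1)^{-2}$ for every design, every $k\ge2$ and all covariances. On the event above, therefore, $\lambda^{17}/K\le\gamma\le2\lambda$.*

The rotations may depend on the covariances and need not be close to one another. Groups may have any sizes and weights. The bound also tolerates noise. Suppose the penalty $\widehat V$ is computed from matrices $\widehat\Sigma_{dc}$ with $\sum\pi_{dc}\|\widehat\Sigma_{dc}-Q_d\Sigma_cQ_d^\top\|^2\le\nu^2$. The triangle inequality then gives $\Delta\lesssim\lambda^{-17}(\widehat V+\nu^2)$.

The proof holds out a sparse set of test groups. If $V$ is small, the relative rotations in all other groups are nearly banded in the eigenbases of those groups, so they have short descriptions. Multiplying them along short paths to a few landmark donors describes the relative rotations in the test groups. Matrices with such short descriptions cannot almost commute with the independent test covariances unless they are nearly scalar. Many paths share each landmark, which is why no cycle has to be closed.

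**Signs cannot be controlled uniformly.** Theorem 3.1 identifies the signs $s_d$, but even both penalties together do not identify them with a dimension-free constant.

**Proposition 3.1 (Signs).** *If $k>m$, then for all designs, means and covariances there are motions with $B=0$, unequal $Q_d$, and*
$$V(Q)\le\frac m{k-m}\,\min_{R\in\mathsf O(k)}\sum_d\pi_d\|Q_d-R\|^2 .$$

**Rotations are less stable than shifts.** The *ring* has $n\ge3$ donors and groups $\{j-1,j\}$ modulo $n$, with equal weights. Here $\lambda_\pi=\sin^2(\pi/n)$ and $\lambda=\sin^2(\pi/2n)$ are both of order $n^{-2}$.

**Proposition 3.2 (Rings).** *For the ring in the random model:*

*(a) If $k\ge Kn^3\log n$, then $\gamma\gtrsim n^{-8}$ with probability at least $1-e^{-k/K}$.*

*(b) If $k\ge n\ge16$, then $\gamma\lesssim n^{-3}$ with probability at least $1/48$.*

*(c) If $k\ge2$, then $\gamma\le5k\,2^{-n/(2k)}$ with probability at least $1-2^{-n(k-1)/2}$.*

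Part (a) implies that all orthogonal matrices with $U_1\cdots U_n=I$ satisfy
$$\sum_j\min_\pm\|U_j\mp I\|^2\lesssim n^8\sum_j\|U_j\Sigma_j-\Sigma_jU_j\|^2 .$$
By (b), the exponent 17 in (1) cannot be lowered below $3/2$, so the linear dependence on the gap that holds for shifts fails for rotations. By (c), the dimension must grow polynomially in $1/\lambda$ for any polynomial bound to hold.

## 4 Discussion

A study design can do the work of a prediction target. Aligning shifts requires the donors to be well connected. Aligning rotations requires them to stay well connected without any one group. For this purpose, a single group containing every donor is worse than many small groups that overlap.

We have not determined the best exponent in (1), which lies between $3/2$ and $17$. Our constants are too large to give numerical guarantees at $k=64$. The results also assume that the latent moments of a group agree across donors, up to the error $\nu$. Finally, they describe every configuration with a small penalty but do not show that training finds one.

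## A Proofs

Write $[M,\Sigma]=M\Sigma-\Sigma M$, and let $\rho(M)^2=\|M\|^2-(\operatorname{tr}M)^2/k$ be the squared distance from $M$ to the scalar matrices. Both $\rho(M)$ and $\|[M,\Sigma_c]\|$ are seminorms bounded by $\|M\|$. If $\mathbb E_c$ averages over independent $d,d'\sim p_{\cdot|c}$, then
$$V(Q)=\tfrac12\sum_cq_c\,\mathbb E_c\|[Q_d^\top Q_{d'},\Sigma_c]\|^2 .$$
For orthogonal $W$, and for independent $d,d'\sim\pi$,
$$\min_\pm\|W\mp I\|^2=2(k-|\operatorname{tr}W|)\le2\rho(W)^2,\qquad \Delta\le\mathbb E\min_\pm\|Q_d\mp Q_{d'}\|^2\le4\Delta. \tag{2}$$
The last two bounds follow by taking $R=Q_{d'}$ and by the triangle inequality.

Replacing $Q_d$ by $s_dR^\top Q_d$ changes neither $V$ nor $\Delta$. We may thus *normalize* $Q$ so that $\Delta=\sum_d\pi_d\|Q_d-I\|^2$. Then
$$V\le\sum_{d,c}\pi_{dc}\|[Q_d-I,\Sigma_c]\|^2\le\Delta,$$
which is the left side of (1).

### A.1 Exact identification

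*Proof of Theorem 3.1.* Let $T_d(x)=Q_dx+a_d$. Let $\mathcal G_c$ be the group of the $2^k$ motions $x\mapsto\mu_c+R(x-\mu_c)$ with $R$ orthogonal and commuting with $\Sigma_c$. Both penalties vanish exactly when $T_d^{-1}T_{d'}\in\mathcal G_c$ for all donors $d,d'$ of each group $c$.

Take distinct groups $c_1,\dots,c_r$ and elements of $\mathcal G_{c_1},\dots,\mathcal G_{c_r}$ with linear parts $R_1,\dots,R_r$. Their product has translation part
$$\sum_jR_1\cdots R_{j-1}(I-R_j)\mu_{c_j}.$$
Unless every $R_j=I$, this is a nonzero linear function of $(\mu_c)$. Exclude the finitely many kernels of these functions. Around a simple cycle of the incidence graph, the relative motions multiply to the identity, so each of them is then the identity.

Hence $T_d=T_{d'}$ whenever $d,d'$ belong to $c$ and remain connected after deleting $c$. Fix a donor $d_c$ in each group. The element $T_{d_c}^{-1}T_d\in\mathcal G_c$ depends only on which of the $\kappa_c$ components contains the donor $d$ of $c$, and it is the identity on the component of $d_c$. Every component contains a donor of $c$. A solution thus gives $\kappa_c-1$ elements of each $\mathcal G_c$, and these determine it up to a common motion.

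Conversely, any choice of these elements prescribes relative motions within each group. A simple cycle enters and leaves $c$ in the same component, so the prescribed motions along it are all trivial. They therefore come from a family $(T_d)$, which is a solution. ∎

### A.2 Words tested against independent covariances

We use three published results, each with absolute constants.

* **Concentration** (Meckes, 2019, Thm. 5.17). Let $F$ be a $t$-Lipschitz function of independent Haar matrices in $\mathsf{SO}(k)$, for the $\ell_2$-sum of Frobenius distances. Then $\Pr(F\ge\mathbb EF+r)\le\exp(-(k-2)r^2/24t^2)$.
* **Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). Let $G$ be standard Gaussian in a Euclidean space with a second norm $\|\cdot\|_*$, and let $\omega=\mathbb E\|G\|_*$. The Euclidean unit ball is covered by $\exp(K\omega^2/r^2)$ balls of $\|\cdot\|_*$-radius $r$.
* **Gaussian matrices** (Bandeira & van Handel, 2016, Thm. 3.1). Let an $N\times N$ matrix have independent centered Gaussian entries. If each variance is at most $v_*$, and the variances sum to at most $v$ in each row and column, its expected operator norm is $\lesssim\sqrt v+\sqrt{v_*\log N}$.

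**Lemma A.1 (Fixed matrices).** *In the random model with $k\ge K$, fix real matrices $M_i$ with $\|M_i\|_{\rm op}\le t$, indexed by distinct groups. For $u\ge1$, with probability at least $1-e^{-u}$,*
$$\sum_i\rho(M_i)^2\lesssim\sum_i\|[M_i,\Sigma_i]\|^2+t^2u/k .$$

*Proof.* At least half of the eigenvalues of $\Sigma_i$ are at distance at least $1/(4\beta)$ from their mean, so $\rho(\Sigma_i)^2\gtrsim k$. Conjugation acts irreducibly on traceless symmetric matrices. The traceless part of $\Sigma_i$ is therefore isotropic, with variance $\gtrsim1/k$ in each direction. For an orthonormal basis $(E)$ of the symmetric matrices,
$$\sum_E\|[M,E]\|^2=(k+1)\|M\|^2-\operatorname{tr}(M^2)-(\operatorname{tr}M)^2\ge k\rho(M)^2 .$$
Thus $F=(\sum_i\|[M_i,\Sigma_i]\|^2)^{1/2}$ has $\mathbb EF^2\gtrsim\sum_i\rho(M_i)^2$.

Changing the sign of a column of $O_i$ does not change $\Sigma_i$, so we may take $O_i\in\mathsf{SO}(k)$. The function $F$ is $2t$-Lipschitz. Concentration gives $\mathbb EF^2-(\mathbb EF)^2\lesssim t^2/k$, and it gives $\mathbb EF\le F+Kt\sqrt{u/k}$ with the stated probability. ∎

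Lemma A.1 is effective when the nonzero singular values of $M_i$ have a common scale. We reduce to that case by dyadic truncation, a device from the theory of Sobolev inequalities (Bakry et al., 1995). For $t\in2^{\mathbb Z}$, let $\varphi_t(r)$ be the length of $[0,r]\cap[t,2t]$, and put $g_t(re^{\mathrm i\theta})=\varphi_t(r)e^{\mathrm i\theta}$. If $Y$ is real and normal, then $g_t(Y)$ is real and has operator norm at most $t$. Let $N_t(Y)$ count the eigenvalues of modulus greater than $t/2$. Summing a geometric series gives $\sum_tt^2N_t(Y)\le6\|Y\|^2$.

**Lemma A.2 (Truncation).** *For real normal $Y,Y'$ and any $\Sigma$,*
$$\sum_t\|[g_t(Y),\Sigma]\|^2\le\|[Y,\Sigma]\|^2,\qquad \rho(Y)^2\le16\sum_t\rho(g_t(Y))^2 .$$
*If $\|Y-Y'\|_{\rm op}\le\eta t$ with $\eta\le1/2$, then $\|g_t(Y)-g_t(Y')\|^2\le2\eta^2t^2N_t(Y)$.*

*Proof.* We first show that
$$\tfrac1{16}|z-z'|^2\le\sum_t|g_t(z)-g_t(z')|^2\le|z-z'|^2. \tag{3}$$
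Let $z,z'$ have moduli $r\ge r'$ and arguments $\theta,\theta'$, and put $a=|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|$. The summand equals
$$(\varphi_t(r)-\varphi_t(r'))^2+\varphi_t(r)\varphi_t(r')a^2 .$$
Since $\sum_t\varphi_t(r)=r$ and $|z-z'|^2=(r-r')^2+rr'a^2$, the upper bound follows.

Two dyadic intervals cover $[\max(r',r/2),r]$, so $\sum_t(\varphi_t(r)-\varphi_t(r'))^2\ge(r-r')^2/8$. The same bound for the pair $(r',0)$ gives $\sum_t\varphi_t(r)\varphi_t(r')\ge r'^2/8$. The lower bound follows from $|z-z'|\le r-r'+r'a$.

In a unitary eigenbasis of $Y$ with eigenvalues $z_a$,
$$\|[Y,\Sigma]\|^2=\sum_{a,b}|z_a-z_b|^2|\Sigma_{ab}|^2,\qquad \rho(Y)^2=\frac1{2k}\sum_{a,b}|z_a-z_b|^2 .$$
The same formulas hold for $g_t(Y)$, so (3) gives the first two claims.

For the third, use an eigenbasis of $Y$ on the left and one of $Y'$ on the right. By (3), each entry of $g_t(Y)-g_t(Y')$ is no larger in modulus than the corresponding entry of $Y-Y'$. It vanishes unless its row or column has an eigenvalue of modulus greater than $t$. By Weyl's inequality for singular values, there are at most $N_t(Y)$ such rows and $N_t(Y)$ such columns. Each has norm at most $\eta t$. ∎

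The next lemma is a coding form of Talagrand's ellipsoid theorem (Talagrand, 2014, Ch. 4; see also van Handel, 2018). It lets us sum over scales without losing a factor $\log k$.

**Lemma A.3 (Coding).** *Consider a Euclidean space with norm $|\cdot|$, a second norm $\|\cdot\|_*$ and $\omega=\mathbb E\|G\|_*$. Let $r_j=2^{-j}r_0$. There are countable families of points $\mathcal N_j$, $j\ge1$, with lengths $\operatorname{len}(y)\ge0$, such that $\sum_j\sum_{y\in\mathcal N_j}e^{-\operatorname{len}(y)}\le1$ and the following holds. Every $x$ with $\|x\|_*\le2r_0$ has points $y_j\in\mathcal N_j$ with*
$$\|x-y_j\|_*\le2r_j,\qquad \sum_jr_j^2\big(\operatorname{len}(y_j)-Kj\big)_+\lesssim\omega^2|x|^2 .$$

*Proof.* Write $\mathcal B(y,r)$ for closed $\|\cdot\|_*$-balls. We build a tree whose root is the point $y_0=0$, with length zero. For a node $y$ at level $j-1$, let $a(y)$ be the point of least Euclidean norm in $\mathcal B(y,5r_j)$. For each integer $\nu\ge1$, cover the Euclidean ball of radius $r_j\sqrt\nu/\omega$ about $a(y)$ by at most $e^{K\nu}$ balls $\mathcal B(\cdot,r_j)$. Their centers are children of $y$, with length $\operatorname{len}(y)+(K+2)\nu$. Since $\sum_\nu e^{-2\nu}\le1/2$, level $j$ contributes at most $2^{-j}$ to the sum of $e^{-\operatorname{len}}$.

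For $j\in\mathbb Z$, let $x_j$ have least Euclidean norm in $\mathcal B(x,r_j)$, and put $D_j=|x_j|^2-|x_{j-4}|^2$. The norms $|x_j|$ are nondecreasing and at most $|x|$, so $\sum_jD_j\le4|x|^2$. If $\|x-y_{j-1}\|_*\le2r_{j-1}=4r_j$, then
$$x_j\in\mathcal B(y_{j-1},5r_j)\subseteq\mathcal B(x,r_{j-4}).$$
The projection inequality for convex sets gives
$$|x_j-a(y_{j-1})|^2\le|x_j|^2-|a(y_{j-1})|^2\le D_j .$$
Some child $y_j$ with $\nu\le1+\omega^2D_j/r_j^2$ is therefore within $r_j$ of $x_j$, and hence within $2r_j$ of $x$. It follows that $\operatorname{len}(y_j)\lesssim j+\omega^2\sum_{i\le j}D_i/r_i^2$. The claim follows from $\sum_{j\ge i}r_j^2=\frac43r_i^2$. ∎

**Word systems.** A *word system* has a set of test groups $i$, each with a word $W_i$ and a weight $w_i\in(0,1]$. The words are products of letters $X_\alpha$ and their inverses. A letter is either *free* or *attached* to a group $c(\alpha)$ that is not a test group. Its weight $w_\alpha\in(0,1]$ is at least the weight of every word in which it occurs. Each word has at most $L\ge1$ attached factors and at most two free factors.

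**Lemma A.4 (All values of a word system).** *In the random model, fix a word system with at most $N$ letters and words in total. Let $0<\delta\le1$, $k\ge K$ and $\delta k\ge\log(Nk)$. With probability at least $1-e^{-k/K}$, all values $X_\alpha\in\mathsf O(k)$ satisfy*
$$\begin{aligned}\sum_iw_i\rho(W_i)^2\lesssim{}&\sum_iw_i\Big(\|[W_i,\Sigma_i]\|^2+\frac{\|W_i-I\|^2}k\Big)+\sum_{\alpha\text{ free}}w_\alpha\|X_\alpha-I\|^2\\&+L^2\sum_{\alpha\text{ attached}}w_\alpha\Big(\delta\|X_\alpha-I\|^2+\frac{\|[X_\alpha,\Sigma_{c(\alpha)}]\|^2}\delta\Big)+L^2e^{-k/K}.\end{aligned} \tag{4}$$

A free letter is counted once in the second sum, however many words use it.

*Proof.* Condition on the covariances of all groups other than the test groups.

*Two norms.* Values of the letters and signs $s_i=\pm1$ define an *admissible* point $x$ with coordinates $x_\alpha=\sqrt{w_\alpha}(X_\alpha-I)$ and $x_i=\sqrt{w_i}(s_i-1)$. On the space of all tuples of matrices $x_\alpha$ and scalars $x_i$, define
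$$|x|^2=L^2\sum_{\rm attached}\big(\delta\|x_\alpha\|^2+\delta^{-1}\|[x_\alpha,\Sigma_{c(\alpha)}]\|^2\big)+\sum_{\rm free}\|x_\alpha\|^2+\sum_ix_i^2,$$
$$\|x\|_*=\max\Big\{L\max_{\rm attached}\|x_\alpha\|_{\rm op},\ \max_{\rm free}\|x_\alpha\|_{\rm op},\ \max_i|x_i|\Big\}.$$
Admissible points have $\|x\|_*\le2L$. The matrices $Y_i(x)=\sqrt{w_i}(s_iW_i-I)$ are normal. Changing one factor at a time gives
$$\|Y_i(x)-Y_i(x')\|_{\rm op}\le4\|x-x'\|_*. \tag{5}$$

Let $G$ be standard Gaussian for $|\cdot|$. For an attached letter, use an eigenbasis of $\Sigma_{c(\alpha)}$ with eigenvalues $\sigma_a$. The entries of $LG_\alpha$ are independent, with variances $\delta/(\delta^2+(\sigma_a-\sigma_b)^2)\le1/\delta$. Since $\delta\ge1/k$ and the spectrum is $\beta$-spread, their row and column sums are at most
$$\sum_{r\ge0}\frac{2\beta\delta k}{\delta(1+r^2)}\lesssim k .$$
The other coordinates of $G$ have variance one. Now $\|G\|_*$ is the operator norm of a block-diagonal matrix of size at most $Nk$. Hence $\omega^2\lesssim k+\log(Nk)/\delta\lesssim k$.

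*Union bound.* Let $\eta\le1/2$ be a small constant chosen below, and put $u=\eta^2k$. Let $J$ be the least integer with $r_0:=\eta2^J/16\ge L$. Apply Lemma A.3 and set $t_j=2^{J-j}=16r_j/\eta$. For each $y\in\mathcal N_j$, select an admissible $x^y$ with $\|x^y-y\|_*\le2r_j$ if there is one. These choices do not involve the test covariances. Apply Lemma A.1 to the matrices $g_{t_j}(Y_i(x^y))$, with $u+\operatorname{len}(y)$ in place of $u$. All the resulting inequalities hold together with probability at least $1-e^{-u}$.

*Sum over scales.* Given values of the letters, take $s_i=-1$ exactly when $\operatorname{tr}W_i<0$. Write $Y_i=Y_i(x)$, and let $\mathcal R=\sum_i\rho(Y_i)^2$, which is the left side of (4). By (2), $\sum_i\|Y_i\|^2\le2\mathcal R$.

Let $y_j$ be the points of Lemma A.3 for $x$. By (5), $\|Y_i-Y_i(x^{y_j})\|_{\rm op}\le16r_j=\eta t_j$. The last claim of Lemma A.2 transfers the inequality for $x^{y_j}$ to $x$. For $t=t_j$,
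$$\sum_i\rho(g_t(Y_i))^2\lesssim\sum_i\|[g_t(Y_i),\Sigma_i]\|^2+\eta^2t^2\sum_iN_t(Y_i)+\frac{t^2(u+\operatorname{len}(y_j))}k .$$
Sum this over $t_j<\max_i\|Y_i\|_{\rm op}\le2$, since all other truncations vanish. Over these scales $\sum t_j^2\lesssim\mathcal R$. Treating $j\le u$ and $j>u$ separately gives
$$\sum t_j^2(u+j)\lesssim u\mathcal R+4^Je^{-u}.$$
Lemmas A.2 and A.3 now give, with constants independent of $\eta$,
$$\mathcal R\lesssim\sum_iw_i\|[W_i,\Sigma_i]\|^2+\eta^2\mathcal R+\eta^{-2}\big(|x|^2+L^2e^{-\eta^2k}\big).$$
Choose $\eta$ small enough to absorb $\eta^2\mathcal R$. Finally, $s_i=-1$ implies $\|W_i-I\|^2\ge2k$, so $x_i^2\le2w_i\|W_i-I\|^2/k$. Expanding $|x|^2$ gives (4). ∎

### A.3 Walks that avoid one group

The *$c$-avoiding walk* at donor $d$ draws a group $b\sim p_{\cdot|d}$. If $b=c$, it stays at $d$. Otherwise it *traverses* $b$ and moves to a donor drawn from $p_{\cdot|b}$. Let $P_c$ be its transition operator. Write $\bar f=\sum_d\pi_df(d)$ and $\theta_\ell=(\ell+1)^2(1-\lambda)^{2\ell-2}$.

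**Lemma A.5 (Mixing and congestion).** *For all $f$, all $\psi\ge0$, $\ell\ge2$ and $j\ge0$,*
$$\sum_{d,c}\pi_{dc}\big(P_c^\ell f(d)-\bar f\big)^2\le\theta_\ell\operatorname{Var}(f),\qquad \sum_{d,c}\pi_{dc}P_c^j\psi(d)\le(j+1)\bar\psi .$$

*Proof.* Let $A_cf(d)=p_{c|d}\big(f(d)-\sum_ep_{e|c}f(e)\big)$. This operator is self-adjoint on $L^2(\pi)$, with quadratic form $\mathcal E_c$. Thus $A_c\succeq0$ and $\sum_cA_c\preceq I$, which gives $\sum_c\|A_cf\|_\pi^2\le\|f\|_\pi^2$.

Put $P=I-\sum_cA_c$, so that $P_c=P+A_c$. Both $P$ and $P_c$ are Markov operators that preserve $\pi$ and have norm at most $1-\lambda$ on functions of mean zero. Moreover,
$$P_c^j=P^j+\sum_{s<j}P_c^{j-1-s}A_cP^s. \tag{6}$$

For the first claim, take $\bar f=0$ and $j=\ell$. Apply (6) to $f$ and regard each of the $\ell+1$ terms as a function of $(d,c)$. Using $\pi_{dc}\le\pi_d$ for the terms in the sum, each term has norm at most $(1-\lambda)^{\ell-1}\|f\|_\pi$ in $L^2(\pi_{dc})$.

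For the second claim, $A_cP^s\psi(d)\le p_{c|d}P^s\psi(d)$. By $\pi_{dc}\le\pi_d$ and stationarity, each term of the sum in (6) contributes at most $\sum_{c,d}\pi_dp_{c|d}P^s\psi(d)=\bar\psi$. The term $P^j$ contributes $\bar\psi$. ∎

### A.4 Removing an additive error

For antisymmetric matrices $X_d$, put $V_0(X)=\sum_c\mathcal E_c(([X_d,\Sigma_c])_d)$ and $Q^s=(e^{sX_d})_d$. If $\max_d\|X_d\|=1$, Taylor's formula gives, for $s>0$,
$$\sqrt{V(Q^s)}=s\sqrt{V_0(X)}+O(s^2),\qquad\sqrt{\operatorname{Var}(Q^s)}=s\sqrt{\operatorname{Var}(X)}+O(s^2), \tag{7}$$
with absolute constants. Also $\Delta(Q)\ge\min_{s_d=\pm1}\operatorname{Var}((s_dQ_d)_d)$, and for $Q^s$ with small $s$ equal signs attain this minimum. Letting $s\to0$ yields, for nonconstant $X$,
$$\gamma\le V_0(X)/\operatorname{Var}(X). \tag{8}$$

**Lemma A.6 (Rescaling).** *Suppose $\Delta\le\Gamma V+\zeta$ for all $Q$, where $\Gamma\ge1$, $\zeta>0$, and $\Gamma\sqrt\zeta/\pi_*$ is below a small absolute constant. Then $\Delta\lesssim\Gamma V$ for all $Q$.*

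*Proof.* The claim is immediate if $\Delta=0$ or $\Delta\ge2\zeta$. Otherwise, normalize $Q$ and multiply on the left by $Q_1^\top$. Then $Q_1=I$ and $\|Q_d-I\|\lesssim\sqrt{\zeta/\pi_*}$. Taking logarithms, $Q=Q^{s_1}$ with $X_1=0$, $\max_d\|X_d\|=1$ and $s_1\le s_0:=\zeta^{1/4}$. In particular $\operatorname{Var}(X)\ge\pi_*/2$.

By (2) and (7), $\Delta(Q^s)$ is within constant factors of $s^2\operatorname{Var}(X)$ for all $0<s\le s_0$. The hypothesis at $s_0$ gives
$$\operatorname{Var}(X)\lesssim\Gamma V_0(X)+\Gamma\sqrt\zeta .$$
By (7), $V_0(X)\lesssim V(Q)/s_1^2+\sqrt\zeta$. Substitute this and absorb $\Gamma\sqrt\zeta$ into the left side. We obtain $\Delta(Q)\lesssim s_1^2\operatorname{Var}(X)\lesssim\Gamma V(Q)$. ∎

### A.5 Stable identification

*Proof of Theorem 3.2.* We construct a random word system from the design alone and average (4) over it.

*Parameters.* Let $\tau=\lambda/K_1$, where the constant $K_1\ge8$ is chosen at the end. Until then, the constants in $\lesssim$ do not depend on $K_1$. Let $\ell\ge2$ be the least integer with $\theta_\ell\le\tau^3/\ell$, so that $\ell\lesssim\lambda^{-1}\log(1/\tau)$. Set
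$$\epsilon=\frac{\tau^2}\ell,\qquad M=\Big\lceil\frac\ell\tau\Big\rceil,\qquad\delta=\frac{\tau^3}{\ell^5},\qquad L=2\ell+2,\qquad\xi=\frac1{2L}.$$

*Landmarks.* We choose a set $H$ of groups in one of two ways.

* *Hub case.* Some group $c^*$ has $q_{c^*}\ge\epsilon$. Let $H=\{c^*\}$ and $\mathcal T=\emptyset$, and let $\mathcal C'$ contain all groups except $c^*$.
* *Block case.* Every $q_c<\epsilon$. List the groups by decreasing weight. From the top of the list, cut $M$ consecutive blocks, each of weight in $[\epsilon,2\epsilon]$. This is possible because $2M\epsilon\le4\tau<1$. Let $\mathcal T$ be their union, let $H$ be a uniformly random block, and let $\mathcal C'$ contain all groups.

For each $b\in H$, independently draw a landmark donor $e_b\sim p_{\cdot|b}$. Put $h(d)=\sum_{b\in H}p_{b|d}$. Then $\bar h\ge\epsilon$ and $\operatorname{Var}(h)\le\bar h$.

*Paths.* For each $c\in\mathcal C'$, draw independent donors $d_c,d_c'\sim p_{\cdot|c}$. Call $c$ *regular* if $c\notin\mathcal T$ and $P_c^\ell h\ge\bar h/2$ at both donors. By Lemma A.5 and Chebyshev's inequality,
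$$\sum_{c\in\mathcal C'}q_c\Pr(c\text{ is irregular})\le4\tau+8\theta_\ell/\epsilon\le12\tau. \tag{9}$$
From each of $d_c,d_c'$, run an independent $c$-avoiding walk.

* If $c$ is irregular, run it for $\ell$ steps.
* If $c$ is regular, run it for $\ell+1$ steps, conditioned on the last group $b$ lying in $H$, and let the last step go to $e_b$.

In the regular case, given $H,d_c,d_c'$, each path has density at most $2/\epsilon$ with respect to the unconditioned walk. This uses $c\notin H$ and $e_b\sim p_{\cdot|b}$.

*Words.* Mark every group independently with probability $\xi$. Make $c\in\mathcal C'$ a test group if it is marked and its two paths traverse no marked group. The paths traverse at most $L$ groups, none equal to $c$. Given all paths, $c$ is therefore a test group with probability in $[\xi/2,\xi]$.

Suppose the paths of a test group $c$ end at $e$ and $e'$. Its word has weight $q_c$ and follows the identity
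$$Q_{d_c}^\top Q_{d_c'}=(Q_{d_c}^\top Q_e)\;Q_e^{-1}\,Q_{e'}\;(Q_{d_c'}^\top Q_{e'})^{-1}.$$
The outer factors are products along the paths. Each traversal $v\to v'$ of a group $b$ gets a new letter of weight $q_c$, attached to $b$, which stands for $Q_v^\top Q_{v'}$. The middle factors are treated as follows.

* For irregular $c$, they are two new free letters of weight $q_c$.
* For regular $c$ in the hub case, $e=e'$ and they are omitted.
* For regular $c$ in the block case, they are shared free letters $X_b$, $b\in H$. The letter $X_b$ stands for $Q_{e_b}$ and has weight $q_b$. Since $c\notin\mathcal T$, we have $q_b\ge q_c$.

This is a word system with $N=m(L+4)$. For fixed $K_1$ we have $1/\delta=O(\lambda^{-8}\log^5(2/\lambda))$, so the hypothesis on $k$ ensures $\delta k\ge\log(Nk)$.

The construction is independent of the covariances. By Lemma A.4 and Markov's inequality, the covariances have the following property with probability at least $1-e^{-k/K}$: the probability, over the construction, that (4) fails for some values of the letters is at most $e^{-k/K}$. Fix such covariances. All expectations below are over the construction.

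*Values.* Fix any normalized $Q$ and put $f(d)=\|Q_d-I\|$. Both $\bar f^2$ and $\operatorname{Var}(f)$ are at most $\Delta$. We *discard* an irregular $c$ unless its endpoints satisfy
$$f(e)\le2P_c^\ell f(d_c),\qquad f(e')\le2P_c^\ell f(d_c').$$
Give the value $I$ to all letters of discarded words, which occur in no other word. Give every other letter the value for which it stands. By Markov's inequality, given $H,d_c,d_c'$, the group $c$ is a test group and is not discarded with probability at least $\xi/8$.

*Left side of (4).* We have $\rho(Q_d^\top Q_{d'})^2=\|Q_d\otimes Q_d-Q_{d'}\otimes Q_{d'}\|^2/2k$. Apply the definition of $\lambda$ to each coordinate of $Q_d\otimes Q_d$, and use (2). Since $\mathcal C'$ omits at most one group,
$$\lambda\Delta\le2\sum_{c\in\mathcal C'}q_c\,\mathbb E_c\,\rho(Q_d^\top Q_{d'})^2 .$$
The left side of (4) therefore has expectation at least $\xi\lambda\Delta/16$. It never exceeds $k$, so the outcomes on which (4) fails contribute at most $ke^{-k/K}$.

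*Right side of (4).* The first sum has expectation at most $2\xi(V+\Delta/k)$.

The shared free letters contribute at most
$$\mathbb E\sum_{b\in H}q_bf(e_b)^2\le\Delta/M\lesssim\xi\tau\Delta .$$

For the other free letters, use the discarding rule and $(P_c^\ell f)^2\le2\bar f^2+2(P_c^\ell f-\bar f)^2$. By (9) and Lemma A.5, they contribute
$$\lesssim\xi\big(\tau\bar f^2+\theta_\ell\operatorname{Var}(f)\big)\lesssim\xi\tau\Delta .$$

For the attached letters, define
$$\psi(v)=\sum_{b,v'}p_{b|v}p_{v'|b}\Big(\delta\|Q_v-Q_{v'}\|^2+\delta^{-1}\|[Q_v^\top Q_{v'},\Sigma_b]\|^2\Big).$$
This bounds the expected cost of an unconditioned step from $v$, and $\bar\psi\le2\delta\Delta+2V/\delta$. By the density bound and Lemma A.5, the attached letters contribute at most
$$L^2\xi\cdot\frac4\epsilon\sum_{j=0}^\ell\sum_{d,c}\pi_{dc}P_c^j\psi(d)\ \lesssim\ \frac{\xi\ell^4}\epsilon\Big(\delta\Delta+\frac V\delta\Big)=\xi\tau\Big(\Delta+\frac V{\delta^2}\Big).$$

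*Conclusion.* Average (4) and divide by $\xi$:
$$\lambda\Delta\lesssim(\tau+1/k)\Delta+(1+\tau\delta^{-2})V+\ell^3ke^{-k/K}.$$
Choose $K_1$, and then the constant in the hypothesis on $k$, large enough to absorb the first term. We obtain $\Delta\le\Gamma V+\zeta$ for all $Q$, with
$$\Gamma=K\delta^{-2}\lesssim\lambda^{-16}\log^{10}(2/\lambda)\lesssim\lambda^{-17},\qquad\zeta=e^{-k/K}.$$
The hypothesis on $k$ also makes $\Gamma\sqrt\zeta/\pi_*$ as small as Lemma A.6 requires. This proves (1).

*Converse.* Let $c$ and $x$ attain the minimum that defines $\lambda$. Some two eigenvalues of $\Sigma_c$ differ by at most $1/(k-1)$. Let $A$ be an antisymmetric matrix of norm one supported on the plane of the corresponding eigenvectors, and put $X_d=x_dA$. Then
$$V_0(X)\le\sum_{b\ne c}\mathcal E_b(x)+\frac{\mathcal E_c(x)}{(k-1)^2}\le\Big(\lambda+\frac1{(k-1)^2}\Big)\operatorname{Var}(X),$$
and (8) gives the claim. ∎

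### A.6 Signs and rings

*Proof of Proposition 3.1.* Let $\Pi$ project onto the span of the vectors $\mu_c-\mu_1$. Its rank $r$ is less than $m$. The motion $x\mapsto\mu_1+(2\Pi-I)(x-\mu_1)$ fixes every $\mu_c$. Assign it to a nonempty proper subset $A$ of the donors, and assign the identity to the rest. Then $B=0$ and $V\le4r\operatorname{Var}(\mathbf 1_A)$, whereas
$$\min_R\sum_d\pi_d\|Q_d-R\|^2\ge\operatorname{Var}(Q)=4(k-r)\operatorname{Var}(\mathbf 1_A).\qquad∎$$

*Proof of Proposition 3.2.* Put $U_j=Q_{j-1}^\top Q_j$. Then $U_1\cdots U_n=I$ and $V=\frac1{4n}\sum_j\|[U_j,\Sigma_j]\|^2$.

*(a)* For each $i$, apply Lemma A.4 with the single test group $i$ and the word $X_{i+1}\cdots X_{i-1}$, where $X_j$ is attached to group $j$. Use unit weights, $L=n$ and $\delta=1/(K_1n^3)$, and take a union bound over $i$.

Given $Q$, let $r=\max_j\min_\pm\|U_j\mp I\|$ be attained at $i$. Choose $X_j=\pm U_j$ with $\|X_j-I\|\le r$. The word equals $\pm U_i^{-1}$ and is within $nr$ of $I$. By (2) and (4),
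$$r^2\lesssim(n^2/k+n^3\delta)r^2+n^3V/\delta+n^2e^{-k/K}.$$
For a large constant $K_1$ the first term is absorbed. Since $\Delta\le n^2r^2$, Lemma A.6 gives $\Delta\lesssim n^8V$.

*(b)* Let $b=\lfloor n/16\rfloor$ and $r=\lfloor k/2b\rfloor$. Take $2b$ disjoint runs of $r$ consecutive eigenvalues of $\Sigma_j$. At least $b$ runs have width at most $1/b$. Choose $b$ of them, and let $E_j$ be the space of antisymmetric matrices supported on these $b$ diagonal blocks in the eigenbasis of $\Sigma_j$. Then $\|[A,\Sigma_j]\|\le\|A\|/b$ for $A\in E_j$. The subspaces $E_j$ are independent and identically distributed, and
$$N:=\sum_j\dim E_j=nb\,r(r-1)/2\ge k^2 .$$
The space $F=\{(A_j)\in\bigoplus_jE_j:\sum_jA_j=0\}$ thus has dimension at least $N/2$.

Draw $(A_j)$ as a standard Gaussian in $F$. Put $X_j=A_1+\dots+A_j$ and $v=\mathbb E[\operatorname{Var}(X)\mid O_1,\dots,O_n]$. The covariance of $(A_j)$ is dominated by that of a standard Gaussian in $\bigoplus_jE_j$, so $v\le N$. Unconditionally, the $A_j$ are exchangeable and sum to zero. Hence, for $0\le s<n$,
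$$\mathbb E\|X_{j+s}-X_j\|^2=\frac{s(n-s)}{n(n-1)}\,\mathbb E\dim F,\qquad \mathbb Ev=\frac{n+1}{12n}\,\mathbb E\dim F\ge\frac N{24}.$$
It follows that $v\ge N/48$ with probability at least $1/48$. Since $\mathbb E[V_0(X)\mid O_1,\dots,O_n]\le N/(4nb^2)$, on this event (8) gives $\gamma\le12/(nb^2)$.

*(c)* Put $\eta=3\cdot2^{-n/(4k)}$. The volume bound for nets partitions $\mathsf O(k)$ into at most $(3/\eta)^{k^2}\le2^{n(k-1)/2}$ cells of operator-norm diameter at most $2\eta$. If $\eta>1$, one cell suffices.

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be uniform among the $2^{n(k-1)}$ tuples of diagonal sign matrices with first entry $+1$. Put $R_j(\sigma)=\prod_{i\le j}O_i\sigma_iO_i^\top$, in increasing order of $i$. At most one tuple per cell is alone in its cell. With probability at least $1-2^{-n(k-1)/2}$, some $\sigma'\ne\sigma$ therefore has $R_n(\sigma')$ in the same cell as $R_n(\sigma)$.

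The matrices $O_j'=R_{j-1}(\sigma)O_j$ are again independent and Haar, because $R_{j-1}(\sigma)$ depends only on $\sigma$ and the earlier $O_i$. It suffices to bound $\gamma$ for the covariances $\Sigma_j'=O_j'\Lambda_jO_j'^\top$. The matrix $U_j=O_j'\sigma_j'\sigma_jO_j'^\top$ commutes with $\Sigma_j'$, and the product telescopes:
$$U_1\cdots U_n=R_n(\sigma')R_n(\sigma)^{-1}.$$
This product is within $2\eta$ of $I$ in operator norm, and so are its cyclic shifts, which are conjugate to it.

Relabel cyclically so that $\sigma_1'\ne\sigma_1$, and set $Q_j=U_1\cdots U_j$ for $0\le j<n$. Only the last group contributes to $V$, so $V\le k\eta^2/n$. Since $\|U_1\mp I\|\ge2$ for both signs, $\Delta\ge2/n$. Hence $\gamma\le k\eta^2/2\le5k\,2^{-n/(2k)}$. ∎
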